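\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gR}{\mathcal{R}}

\title{\bf Anchor Projected PCA without Spectral Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-source data often combine missing blocks with signal strengths that differ from block to block. Liu, Tian and Tang introduced Anchor Projected Principal Component Analysis (APPCA) for this setting, and proved an error bound that tolerates ill-conditioned subject embeddings within groups. Their proof cuts the spectrum into slices and applies a perturbation bound to each slice. We give a short proof in which a one-line matrix identity replaces this step, and a single estimate handles both stages of the algorithm. The only outside ingredients are Weyl's inequality and the standard net argument for sub-Gaussian matrices. Under the same model, and the same independence between the stages, the proof also removes both signal-to-noise conditions of the theorem and its factors of $r^2$, where $r$ is the rank.
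\end{abstract}

\section{Introduction}

When several sources measure different sets of features on different groups of subjects, one would like to place all subjects in one low-dimensional space. Two difficulties arise together. The features common to all sources may carry little signal, and a latent direction that is prominent in one group may be faint in another.

\citet{LTT} designed APPCA to cope with both. The method estimates a subspace for each group, projects the common (anchor) features onto these subspaces, and applies PCA to the result. Their main theorem, Theorem~2 of that paper, bounds the error of the resulting embedding without reference to the condition numbers of the groupwise embeddings. It rests on a technique they call \emph{spectral slicing}. The singular values of the signal are sorted into well-separated clusters of comparable size, a sharpened perturbation bound is applied to each cluster, and the contributions are summed.

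This paper shows that the theorem can be proved without partitioning the spectrum and without any subspace perturbation theorem. The argument has two parts. First, the part of the data that PCA discards is almost orthogonal to the row space of the signal, and a single identity quantifies this. Second, the estimated projection either keeps half the length of every signal vector, or is so inaccurate that the claimed bound holds trivially.

The resulting bound, Theorem~\ref{thm:main}, contains the original theorem (Corollary~\ref{cor:LTT}). It has no factors of $r^2$, and it needs only that the signal matrices have rank $r$. The groupwise bound and the general reconstruction bound of \citet{LTT} are strengthened along the way. No result of that paper is used in the proofs.

Section~\ref{sec:setup} gives the model and the idea of the proof, and Section~\ref{sec:method} recalls the algorithms. Section~\ref{sec:theory} states the results, including a consequence for chain linking. All proofs are in the Supplementary Material at the end of this paper. The main theorem needs only parts \ref{app:recon}, \ref{app:local} and \ref{app:main}.

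\subsection{Related Work}

\noindent\textbf{Integration under Blockwise Missingness.}
The algorithms, the target bound and its decomposition into two stages are due to \citet{LTT}. Our account of their argument and of their independence assumption follows Section~4 of their main text. We know of no other proof of their theorem. Other methods align local embeddings, either one after another \citep{ZCA,ZT} or all at once \citep{ZDK}. Projecting before PCA in order to reduce noise appears in \citet{FLW}.

\medskip
\noindent\textbf{Perturbation of Low-Rank Matrices.}
The closest result to our Proposition~\ref{prop:det} is Theorem~2 of \citet{LHZ}. It bounds the part of a rank-$r$ signal lying outside the empirical singular subspace by twice the norm of the noise. We begin as they do, and refine their bound to second order. The identity used for this is a rearrangement of the classical relations behind the theorem of \citet{Wedin} and the exact formulas of \citet[Theorem~3.1]{LW}. Those works solve the relations for the subspace angles, which requires a spectral gap. We bound the terms as they stand. Rates made of a one-sided linear term and a quadratic remainder are familiar from \citet{CZ} and, for weak factor models, from \citet{BN}.

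\subsection{Notation}

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M^+$ for the pseudoinverse. Singular values are listed as $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ and padded with zeros. The rows of $M$ indexed by $\gS$ form $M_{\gS}$. All projections are orthogonal. We write $\operatorname{SVD}_r(M)$ for a matrix of $r$ leading left singular vectors, with ties broken by any fixed measurable rule. The letters $C$, $C_0$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

\section{Problem Setup}\label{sec:setup}

The model of \citet{LTT} is
\begin{equation}\label{eq:model}
X=\Theta\Phi^\top+E,\qquad \Theta\in\R^{n\times r},\quad \Phi\in\R^{p\times r}.
\end{equation}
Here $\Theta$ and $\Phi$ are deterministic. The entries of $E$ are independent and centered, with $\psi_2$-norm at most $\tau>0$, that is, $\mathbb{E}\exp(E_{ij}^2/\tau^2)\le2$.

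\medskip
\noindent\textbf{(1) Observed Blocks.}
The subjects are partitioned into groups $\gU_1,\dots,\gU_G$ of sizes $n_1,\dots,n_G$, and $n_{\min}=\min_g n_g$. Group $g$ is measured on the features $\gV_{(g)}$, and $\gT=\bigcap_g\gV_{(g)}$ is the anchor set. Put $\Theta_g=\Theta_{\gU_g}$, $\Phi_g=\Phi_{\gV_{(g)}}$ and $p_g=|\gV_{(g)}|$. We give the anchor block the index $0$, so that $\Theta_0=\Theta$, $\Phi_0=\Phi_{\gT}$ and $p_0=|\gT|$. The data blocks are then
\[
X_g=\Theta_g\Phi_g^\top+E_g,\qquad g=0,1,\dots,G.
\]

\noindent\textbf{(2) Signal Strengths.}
For $g=0,\dots,G$ let
\[
s_g=\sigma_r(\Theta_g\Phi_g^\top),\qquad \phi_g=\sigma_r(\Phi_g).
\]
The matrices $\Theta_1,\dots,\Theta_G$ and $\Phi_0,\dots,\Phi_G$ may be arbitrarily ill-conditioned. For the full embedding, \citet{LTT} adopt the normalization $\sigma_1(\Theta)\asymp\sigma_r(\Theta)\asymp\sqrt n$. Thus $\kappa=\sigma_1(\Theta)/\sigma_r(\Theta)$ is bounded in their setting. We keep track of it explicitly.

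\medskip
The loss of an estimator is $\|\Delta\widehat\Theta\|_F=\min_{H\in\R^{r\times r}}\|\widehat\Theta H-\Theta\|_F$. If $Q$ projects onto the orthogonal complement of the columns of $\widehat\Theta$, then
\begin{equation}\label{eq:loss}
\|\Delta\widehat\Theta\|_F=\|Q\Theta\|_F\le\sqrt r\,\|Q\Theta\|.
\end{equation}

\subsection{A Motivating Case Study}

The running example of \citet{LTT} shows what a proof must achieve. Let $r$, $\tau$, $G$ be fixed and $n_g\asymp p_g\asymp p_0\asymp n$. For $g\ge1$ let $\phi_g\asymp\sqrt n$ and $\sigma_r(\Theta_g)\asymp n^{\alpha/2}$, and let $\phi_0\asymp n^{\beta/2}$, where $0<\alpha,\beta<1$. Their theorem gives
\[
n^{-1/2}\|\Delta\widehat\Theta\|_F\lesssim n^{-1/2}+n^{-\beta}.
\]

Two standard arguments miss this rate. Bounding the groupwise subspace angle by Wedin's theorem and multiplying by $\|\Theta_g\|$ loses the condition number of $\Theta_g$, which can be of order $n^{(1-\alpha)/2}$. The bound of \citet{LHZ} avoids that loss, but it is linear in the noise. The projected anchor noise still has norm of order $\sqrt{p_0}$, so this bound gives only $n^{-\beta/2}$. We need an estimate that is free of condition numbers and in which the full norm of the noise enters quadratically.

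\subsection{Overview of the Proof}

Let $Y=A+N$, where $A$ has rank $r$ and compact singular value decomposition $U\Sigma V^\top$. Let $Q$ project away from $\operatorname{SVD}_r(Y)$. Since $V=A^\top U\Sigma^{-1}$ and $A=Y-N$,
\begin{equation}\label{eq:identity}
QYV=\bigl(QYY^\top-QYN^\top\bigr)U\Sigma^{-1}.
\end{equation}
The matrix $QY$ is the residual of PCA, so both terms in parentheses have norm at most $\|N\|^2$. Hence $QAV$ equals $-QNV$ up to an error of norm at most $2\|N\|^2/\sigma_r(A)$. The larger singular values of $A$ never appear, so there is no need to treat their scales separately. We apply this once in each group and once to the projected anchor block.

\section{Methodology}\label{sec:method}

Both procedures in this section are those of \citet{LTT}.

\subsection{The Base Case: A Common Anchor}

\noindent\textbf{Algorithm 1 (APPCA).}
\begin{enumerate}
\item For $g=1,\dots,G$, let $P_g$ be the projection onto the columns of $\operatorname{SVD}_r(X_g)$. Set $P=\operatorname{diag}(P_1,\dots,P_G)$, a projection of rank $Gr$.
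\item Compute $\widehat U=\operatorname{SVD}_r(PX_0)$ and return $\widehat\Theta=\sqrt n\,\widehat U$.
\end{enumerate}

\subsection{The General Case: Chain Linking}

If no feature is common to all groups, the subjects are covered by super-groups $\gS_1,\dots,\gS_K$. Each is a union of groups that has an anchor set of its own. For $k\ge2$, let $\gO_k=\gS_k\cap\bigcup_{j<k}\gS_j$ and $\gR_k=\gS_k\setminus\gO_k$.

\medskip
\noindent\textbf{Algorithm 2 (Chain linking).}
\begin{enumerate}
\item Run Algorithm~1 on each $\gS_k$ to get an orthonormal basis $\widetilde U_k$. Set $\widehat U=\widetilde U_1$.
\item For $k=2,\dots,K$, put $L_k=(\widetilde U_k)_{\gR_k}\bigl((\widetilde U_k)_{\gO_k}\bigr)^+$. Append the rows $L_k\widehat U_{\gO_k}$ to $\widehat U$, and orthonormalize its columns.
\item Return $\widehat\Theta=\sqrt n\,\widehat U$.
\end{enumerate}
A step with $\gR_k=\varnothing$ changes nothing. We omit such steps, so $K\le G$.

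\section{Theoretical Results}\label{sec:theory}

\subsection{Estimation Error Bound for Algorithm 1}

\citet[Section~4.1]{LTT} state their theory for the regime in which the two stages use independent data, so that
\begin{equation}\label{eq:indep}
P\text{ is independent of }X_0. \tag{I}
\end{equation}
We work in the same regime. The proofs do not depend on how \eqref{eq:indep} is arranged, and they use no relation between $\Phi_0$ and $\Phi_1,\dots,\Phi_G$. If the data are split, $X_g$ and $X_0$ denote the matrices that the two stages receive.

With $Q=I-\widehat U\widehat U^\top$, we use their decomposition
\begin{equation}\label{eq:decomp}
\|Q\Theta\|\le\|(I-P)\Theta\|+\|QP\Theta\|.
\end{equation}

\noindent\textbf{Stage 1: The Groupwise Subspaces.}
The first term is controlled one group at a time.

\begin{theorem}\label{thm:local}
In model \eqref{eq:model}, let $1\le g\le G$ and $s_g>0$. With probability at least $1-e^{-n_g}$,
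\[
\|(I-P_g)\Theta_g\|\le C\delta_g,\qquad\text{where}\quad
\delta_g=\frac1{\phi_g}\left(\tau\sqrt{n_g}+\frac{\tau^2p_g}{s_g}\right).
\]
\end{theorem}

This gives Theorem~1 of \citet{LTT} without its signal-to-noise condition and without its factor $r^2$. See Supplementary Material~\ref{app:local} for the proof.

\medskip
\noindent\textbf{Stage 2: The Global Embedding.}
The second term of \eqref{eq:decomp} obeys a bound of the same form, with the rank $Gr$ of $P$ in place of the sample size.

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, suppose that \eqref{eq:indep} holds and that $s_0,\dots,s_G>0$. Let $t\ge0$.
\begin{enumerate}
\item[(a)] With probability at least $1-2\sum_{g=1}^Ge^{-n_g}-e^{-t^2}$,
\begin{equation}\label{eq:main}
\|Q\Theta\|\le C\left[\kappa\Bigl(\sum_{g=1}^G\delta_g^2\Bigr)^{1/2}
+\frac1{\phi_0}\left(\tau\sqrt{Gr}+\tau t+\frac{\tau^2p_0}{s_0}\right)\right].
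\end{equation}
\item[(b)] The same statement holds with $1$ in place of $\kappa$ if
\begin{equation}\label{eq:snr}
s_g\ge 8C_0\,\tau(\sqrt{n_g}+\sqrt{p_g}),\qquad g=1,\dots,G,
\end{equation}
where $C_0$ is the absolute constant of Lemma~\ref{lem:net}.
\end{enumerate}
\end{theorem}

The main theorem of \citet{LTT} assumes that, for a constant $C_1>0$,
\begin{equation}\label{eq:LTTcond}
s_g\ge C_1r\tau(\sqrt{n_g}+\sqrt{p_g})\ \ (1\le g\le G),\qquad
s_0\ge C_1r^2\tau^2\sqrt G\max_{1\le g\le G}(\sqrt{n_g}+\sqrt{p_g}).
\end{equation}
It follows from Theorem~\ref{thm:main} by choosing $t$.

\begin{corollary}[{contains \citealp[Theorem~2]{LTT}}]\label{cor:LTT}
In model \eqref{eq:model}, suppose that \eqref{eq:indep} holds. Assume \eqref{eq:LTTcond}, or merely that $s_0,\dots,s_G>0$. Define
\[
\mathcal E_g=r^2\tau\sqrt{n_g}+\frac{r^2\tau^2(n_g+p_g)}{s_g},\qquad
\Xi=r^2\tau\sqrt{Gr}+\frac{r^2\tau^2(Gr+p_0)}{s_0}.
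\]
With probability at least $1-(G+1)n_{\min}^{-c}$, the output of Algorithm~1 obeys
\begin{equation}\label{eq:LTT}
\frac1{\sqrt n}\|\Delta\widehat\Theta\|_F\le\frac{C_2\sqrt r}{\sqrt n}\,\Gamma,
\qquad
\Gamma=\sqrt{\sum_{g=1}^G\Bigl(\frac{\mathcal E_g}{\phi_g}\Bigr)^2}+\frac{\Xi+\log n}{\phi_0}.
\end{equation}
Here $c=\min\{1,\tau^{-2}\log2\}$ and $C_2=C\kappa$. If \eqref{eq:LTTcond} holds with $C_1\ge8C_0$, one may take $C_2=C$, however $\Theta$ is normalized.
\end{corollary}

Both results are proved in Supplementary Material~\ref{app:main}.

\begin{remark}[Comparison of the statements]
The original theorem asserts \eqref{eq:LTT} under \eqref{eq:indep}, \eqref{eq:LTTcond} and bounded $\kappa$, with $G+3$ in place of $G+1$ and with unspecified constants. The corollary shows that \eqref{eq:LTTcond} is needed only to make the denominators nonzero.
\end{remark}

\begin{remark}[What cannot be removed]\label{rem:needed}
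Assumption \eqref{eq:indep} is essential. If the anchor data are reused in Stage~1, then \eqref{eq:LTT} can fail with probability one, even under \eqref{eq:LTTcond}. Also, the term $\log n$ in \eqref{eq:LTT} does not scale with the noise, and so the constants cannot all be independent of $\tau$. Supplementary Material~\ref{app:examples} gives an example of each. The constants in the scale-invariant form \eqref{eq:main} are absolute.
\end{remark}

\subsection{Estimation Error Bound for Algorithm 2}

A super-group embedding $\Theta_{\gS_k}$ need not be well-conditioned, so here we use part (b) of Theorem~\ref{thm:main}. Fix $t\ge0$. Let $\gamma_k$ be the right side of \eqref{eq:main} computed for $\gS_k$, with $1$ in place of $\kappa$. Put $\omega_1=\varepsilon_1=0$ and, for $k\ge2$,
\[
\omega_k=\frac{\|\Theta_{\gR_k}\|}{\sigma_r(\Theta_{\gO_k})},\qquad
\varepsilon_k=\frac{\gamma_k}{\sigma_r(\Theta_{\gO_k})}.
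\]

\begin{theorem}\label{thm:chain}
Suppose that every super-group satisfies the hypotheses of Theorem~\ref{thm:main}(b), and that $\sigma_r(\Theta_{\gO_k})>\gamma_k$ for $k\ge2$. With probability at least $1-K(2\sum_ge^{-n_g}+e^{-t^2})$, the output of Algorithm~2 obeys
\[
\|\Delta\widehat\Theta\|_F\le\sqrt r\,\sum_{k=1}^K\gamma_k\prod_{j=k}^K\frac{1+\omega_j}{1-\varepsilon_j}.
\]
\end{theorem}

The proof is in Supplementary Material~\ref{app:chain}.

\begin{remark}
Take $t=\tau^{-1}\log n$. The failure probability is then at most $G(G+1)n_{\min}^{-c}$. Moreover $\gamma_k\le C\Gamma_k$, where $\Gamma_k$ is $\Gamma$ computed for $\gS_k$ with the term $\log n$ unchanged. The overlap condition $\sigma_r(\Theta_{\gO_k})\ge C_1\sqrt r\,\Gamma_k$ of \citet[Theorem~3]{LTT} gives $\varepsilon_k\le C/C_1$. So $\prod_j(1-\varepsilon_j)^{-1}$ is at most $2^{K-1}$ if $C_1\ge2C$, and at most $2$ if $C_1\ge2CK$. This recovers their chain-linking bound
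\[
\|\Delta\widehat\Theta\|_F\le C_2\sqrt r\sum_{k=1}^K\Gamma_k\prod_{j=k}^K(1+\omega_j),
\]
with one of $C_1$, $C_2$ depending on the chain length. We do not claim that both can be chosen independently of $K$.
\end{remark}

\subsection{A Gap-Free Reconstruction Error Bound}

The following deterministic inequality takes the place of spectral slicing.

\begin{proposition}\label{prop:det}
Let $Y=A+N$, where $A$ has rank $r$ and compact singular value decomposition $U\Sigma V^\top$. Let $Q$ project onto the orthogonal complement of the columns of $\operatorname{SVD}_r(Y)$. Then
\begin{equation}\label{eq:det}
\|QA\|\le\|NV\|+\min\left\{\|N\|,\ \frac{2\|N\|^2}{\sigma_r(A)}\right\}.
\end{equation}
If $A=\Theta_*\Phi_*^\top$, where both factors have $r$ columns, then $\|Q\Theta_*\|\le\|QA\|/\sigma_r(\Phi_*)$.
\end{proposition}

In particular,
\[
\|Q\Theta_*\|_F\le\frac{\sqrt r}{\sigma_r(\Phi_*)}\left(\|NV\|+\frac{2\|NN^\top\|}{\sigma_r(A)}\right).
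\]
Proposition~1 of \citet{LTT} is this bound with an additional factor of order $r^2$, under the hypothesis $\sigma_r(A)\ge\max\{128r\|NV\|,\,8\sqrt r\|N\|\}$.

For random noise we obtain the estimate that serves both stages of APPCA.

\begin{proposition}\label{prop:pca}
Let $X_*=\Theta_*\Phi_*^\top+E_*$ follow model \eqref{eq:model} and have $q$ columns. Let $\Pi$ be a deterministic projection of rank $d$ such that $s=\sigma_r(\Pi\Theta_*\Phi_*^\top)>0$. Let $Q$ project onto the orthogonal complement of the columns of $\operatorname{SVD}_r(\Pi X_*)$. For each $t\ge0$, with probability at least $1-e^{-t^2}$,
\[
\|Q\Pi\Theta_*\|\le\frac{C}{\sigma_r(\Phi_*)}\left(\tau\sqrt d+\tau t+\frac{\tau^2q}{s}\right).
\]
\end{proposition}

Both propositions are proved in Supplementary Material~\ref{app:recon}.

\section{Discussion}

The robustness of APPCA to uneven signal strength comes from an elementary property of the truncated singular value decomposition. Its residual is no larger than the noise, and its product with the signal is no larger than twice the squared noise. Working with this residual, instead of with angles between subspaces, removes the spectral partition and the gap conditions together.

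Our argument uses the exact rank of the signal, through $\sigma_{r+1}(Y)\le\|N\|$, and it uses the independence of the stages. The counterexample for data reuse has unequal noise variances and an ill-conditioned anchor. We have not determined whether \eqref{eq:indep} can be dropped when the noise entries are identically distributed.

\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs of the Reconstruction Bounds}\label{app:recon}

\subsection{Proof of Proposition~\ref{prop:det}}

Weyl's inequality gives $\sigma_{r+1}(Y)\le\sigma_{r+1}(A)+\|N\|=\|N\|$. Since $Q$ deletes the first $r$ terms of the singular value decomposition of $Y$,
\[
\|QY\|=\sigma_{r+1}(Y)\le\|N\|,\qquad \|QYY^\top\|=\sigma_{r+1}(Y)^2\le\|N\|^2.
\]
The first inequality gives $\|QYV\|\le\|N\|$. The two together, inserted in the identity
\[
QYV=QYA^\top U\Sigma^{-1}=(QYY^\top-QYN^\top)U\Sigma^{-1},
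\]
give $\|QYV\|\le2\|N\|^2/\sigma_r(A)$. Now \eqref{eq:det} follows from
\[
\|QA\|=\|QAV\|\le\|NV\|+\|QYV\|.
\]
For the last claim, $\Phi_*$ has rank $r$, so $Q\Theta_*=QA(\Phi_*^\top)^+$. \qed

\subsection{Proof of Proposition~\ref{prop:pca}}

We use the standard net bound \citep[Section~4.4]{Ver}, restricted to subspaces.

\begin{lemma}\label{lem:net}
Let $E$ have independent centered entries of $\psi_2$-norm at most $\tau$. Let $\Pi$, $\Pi'$ be deterministic projections of ranks $d,d'\ge1$. For each $t\ge0$, with probability at least $1-\frac12e^{-t^2}$,
\[
\|\Pi E\Pi'\|\le C_0\tau(\sqrt d+\sqrt{d'}+t).
\]
\end{lemma}

\begin{proof}
For unit vectors $x,y$, the sub-Gaussian Hoeffding inequality \citep[Theorem~2.6.3]{Ver} gives $\Pr(|x^\top Ey|>u)\le2\exp(-c_0u^2/\tau^2)$. The unit spheres of the ranges of $\Pi$ and $\Pi'$ have $\frac14$-nets of sizes at most $9^d$ and $9^{d'}$ \citep[Corollary~4.2.13]{Ver}. Approximating a maximizing pair by net points shows that $\|\Pi E\Pi'\|$ is at most twice the maximum of $|x^\top Ey|$ over the nets. Take a union bound with $c_0u^2/\tau^2=(d+d')\log9+\log4+t^2$.
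\end{proof}

Apply Proposition~\ref{prop:det} to $A=(\Pi\Theta_*)\Phi_*^\top$ and $N=\Pi E_*$. The matrix $V$ is deterministic, and $r\le d$ because $s>0$. Put $a=C_0\tau(\sqrt d+t)$ and $b=C_0\tau\sqrt q$. Lemma~\ref{lem:net}, with $\Pi'=I$ and with $\Pi'=VV^\top$, shows that with probability at least $1-e^{-t^2}$,
\[
\|N\|\le a+b,\qquad\|NV\|\le2a.
\]
If $b\le a$, the minimum in \eqref{eq:det} is at most $2a$. If $b>a$, it is at most $8b^2/s$. In both cases $\|QA\|\le4a+8b^2/s$. Divide by $\sigma_r(\Phi_*)$. \qed

\section{Proofs of the Estimation Error Bounds}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Apply Proposition~\ref{prop:pca} to $X_g$ with $\Pi=I$, $d=n_g$ and $t=\sqrt{n_g}$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:LTT}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\rho=\|(I-P)\Theta\|$. By Theorem~\ref{thm:local}, outside an event of probability at most $\sum_ge^{-n_g}$,
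\begin{equation}\label{eq:rho}
\rho^2\le\sum_{g=1}^G\|(I-P_g)\Theta_g\|^2\le C\sum_{g=1}^G\delta_g^2.
\end{equation}
Call $P$ \emph{good} if $\|P\Theta z\|\ge\frac12\|\Theta z\|$ for all $z\in\R^r$.

If $P$ is good, then $\sigma_r(P\Theta\Phi_0^\top)\ge s_0/2$ by the max--min formula for singular values. By \eqref{eq:indep}, conditioning on $P$ does not change the law of $E_0$. So Proposition~\ref{prop:pca} applies to $X_0$ with $\Pi=P$ and $d=Gr$. Together with \eqref{eq:decomp}, it gives, with conditional probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:good}
\|Q\Theta\|\le\rho+\frac C{\phi_0}\left(\tau\sqrt{Gr}+\tau t+\frac{\tau^2p_0}{s_0}\right).
\end{equation}

If $P$ is not good, some unit vector $z$ satisfies
$\rho\ge\|(I-P)\Theta z\|>\frac12\|\Theta z\|\ge\frac12\sigma_r(\Theta)$.
Then $\|Q\Theta\|\le\|\Theta\|\le2\kappa\rho$.

In either case, \eqref{eq:rho} yields \eqref{eq:main}.
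\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Neither \eqref{eq:rho} nor \eqref{eq:good} involves $\kappa$. It therefore suffices to show that $P$ is good outside an event of probability at most $\sum_ge^{-n_g}$. By \eqref{eq:snr} and Lemma~\ref{lem:net} with $t=\sqrt{n_g}$, outside such an event $\|E_g\|\le s_g/4$ for all $g\ge1$.

Let $A_g=\Theta_g\Phi_g^\top$, which has the same column space as $\Theta_g$. Any $x=\Theta_gz$ can be written as $A_gw$ with $\|w\|\le\|x\|/s_g$. By \eqref{eq:det}, $\|(I-P_g)A_g\|\le2\|E_g\|\le s_g/2$, so $\|(I-P_g)x\|\le\frac12\|x\|$. Hence $\|P_g\Theta_gz\|\ge\frac12\|\Theta_gz\|$. Square and sum over $g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LTT}]
The claim is vacuous for $n=1$, so let $n\ge2$ and take $t=\tau^{-1}\log n$. Then $\tau t=\log n$, and
\[
\delta_g\le\frac{\mathcal E_g}{\phi_g},\qquad \tau\sqrt{Gr}+\frac{\tau^2p_0}{s_0}\le\Xi.
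\]
Thus \eqref{eq:loss} and \eqref{eq:main} give \eqref{eq:LTT} with $C_2=C\kappa$. The failure probability is at most $(G+1)n_{\min}^{-c}$, because
\[
2e^{-n_g}\le n_g^{-1}\le n_{\min}^{-c},\qquad e^{-t^2}=n^{-(\log n)/\tau^2}\le n_{\min}^{-c}.
\]
If \eqref{eq:LTTcond} holds with $C_1\ge8C_0$, then so does \eqref{eq:snr}, and part (b) removes $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

Work on the event that the bound of Theorem~\ref{thm:main}(b) holds for every super-group. Define
\[
e_0=0,\qquad e_k=\frac{1+\omega_k}{1-\varepsilon_k}\,(e_{k-1}+\gamma_k).
\]
We claim that after step $k$ there is a matrix $H$ such that $\widehat UH$ is within $e_k$, in operator norm, of the rows of $\Theta$ covered so far. This holds for $k=1$, since $e_1=\gamma_1$.

Let $k\ge2$, and write $\gO=\gO_k$, $\gR=\gR_k$. Take $H$ from step $k-1$ and let $D$ be the corresponding error matrix, so $\|D\|\le e_{k-1}$. With $\widetilde H=\widetilde U_k^\top\Theta_{\gS_k}$ we have $\widetilde U_k\widetilde H=\Theta_{\gS_k}+F$, where $\|F\|\le\gamma_k$. Since
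\[
\sigma_r(\Theta_{\gO}+F_{\gO})\ge(1-\varepsilon_k)\,\sigma_r(\Theta_{\gO})>0,
\]
the matrix $\widetilde H$ is invertible and $(\widetilde U_k)_{\gO}$ has full column rank. Therefore
\[
L_k=(\Theta_{\gR}+F_{\gR})(\Theta_{\gO}+F_{\gO})^+,\qquad
1+\|L_k\|\le1+\frac{\omega_k+\varepsilon_k}{1-\varepsilon_k}=\frac{1+\omega_k}{1-\varepsilon_k}.
\]
The appended rows, multiplied by $H$, are
\[
L_k(\Theta_{\gO}+D_{\gO})=\Theta_{\gR}+F_{\gR}+L_k(D_{\gO}-F_{\gO}).
\]
The error on the old and new rows together is thus at most $(1+\|L_k\|)(e_{k-1}+\gamma_k)\le e_k$. Orthonormalization does not change the column space, so the claim follows. Finally $\|\Delta\widehat\Theta\|_F\le\sqrt r\,e_K$, and solving the recursion gives the stated bound. \qed

\section{Examples for Remark~\ref{rem:needed}}\label{app:examples}

These examples are not used in the proofs above.

\medskip
\noindent\textbf{Reusing the Anchor Data.}
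Let $r=G=\tau=2$. Divide $n=5m$ subjects into five sets of size $m$. The first three form $\gU_1$ and the last two form $\gU_2$. Let $u,v$ be the indicator vectors of the first two sets, and $u',v'$ those of the last two. Let $\xi$ have independent random signs on the third set and zeros elsewhere. For $a\ge b>0$, let $\Theta$ have columns
\[
\theta_1=(b/a)u+u',\qquad\theta_2=v+v',
\]
so that both of its singular values are of order $\sqrt n$. The anchor features are
\[
x_1=a\theta_1+\xi,\qquad x_2=a\theta_1+b\theta_2.
\]
Each group also observes one private noiseless feature equal to $a\theta_2$.

Here $\phi_1,\phi_2\ge a$, $\phi_0\ge b/2$ and $s_0,s_1,s_2\ge b\sqrt m/2$. Given $C_1$, fix $b$ so large that \eqref{eq:LTTcond} holds for all $m$. Then $\limsup_{a\to\infty}\Gamma=O(\log n)$.

Run Algorithm~1 with the same anchor columns in both stages, and let $a\to\infty$ with $m$ fixed. The projection $P_2$ has range $\operatorname{span}(u',v')$. In the first group $X_1=[\,bu+\xi,\ bu+bv,\ av\,]$, so $X_1X_1^\top=a^2vv^\top+M$ with $M$ independent of $a$. The leading eigenvector is $v/\|v\|+O(a^{-2})$. The second therefore converges to the leading unit eigenvector $w$ of the compression of $M$ to $v^\perp$. This compression is supported on $\operatorname{span}(u,\xi)$, and in the basis $u/\sqrt m$, $\xi/\sqrt m$ it equals
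\[
m\begin{pmatrix}2b^2&b\\ b&1\end{pmatrix}.
\]
With a suitable sign, $w^\top\xi=\eta\sqrt m$, where $\eta>0$ depends only on $b$. It follows that
\[
Px_1/a\to u',\qquad P(x_2-x_1)\to b\theta_2-\eta\sqrt m\,w.
\]
The column space of $\widehat\Theta$ converges to the span of these two limits. Since $u'$, $\theta_2$ and $w$ are orthogonal, the distance from $\theta_2$ to that span is $\eta\sqrt{2m/(2b^2+\eta^2)}$, which is of order $\sqrt n$. For any $C_2$, taking first $m$ and then $a$ large makes \eqref{eq:LTT} fail for every value of $\xi$.

\medskip
\noindent\textbf{Dependence on the Noise Level.}
Let $r=1$, $G=2$, $n_1=n_2$, and let $\Theta$ be the all-ones vector. Give Stage~1 noiseless data with $\phi_1=\phi_2=a^2$, so that $P$ is deterministic and \eqref{eq:indep} holds. Let $X_0$ be the single column $a\Theta$ plus independent $N(0,\tau^2/4)$ noise. Conditions \eqref{eq:LTTcond} hold for large $a$.

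In an orthonormal basis of the range of $P$ that begins with $\Theta/\sqrt n$, the vector $PX_0$ has coordinates $(a\sqrt n+\tau Z_1/2,\ \tau Z_2/2)$, where $Z_1,Z_2$ are standard normal. Hence, as $a\to\infty$,
\[
a\|\Delta\widehat\Theta\|_F\to\tau|Z_2|/2,\qquad a\Gamma\to\sqrt2\,\tau+\log n.
\]
For $\tau=\log n$, the probability that \eqref{eq:LTT} fails tends to $\Pr\{|Z_2|>2(1+\sqrt2)C_2\}$. This is positive and does not depend on $n$. So $c$ and $C_2$ cannot both be independent of $\tau$.

\end{document}
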